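# The Approximability of Learning Separable *ceteris paribus* Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang and Mengin proved that it is NP-complete to decide whether a set of comparisons between alternatives is strongly compatible with some separable CP-net. We determine how many comparisons can be fitted efficiently when such a net is known to exist. For $m$ comparisons over binary attributes, each between alternatives that differ in at most $d$ attributes, the answer is a fraction
$$\frac12+\Theta\left(\frac1{\sqrt{\min\{d,\log m\}}}\right).$$
We give a randomized algorithm with this guarantee, and matching NP-hardness results both for fixed $d$ and for unrestricted $d$. We also show that, for every $\varepsilon>0$, fitting a fraction $1/2+\varepsilon$ remains NP-hard when the learner may return any acyclic CP-net, with no bound on its indegree or size.

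## 1 Introduction

Suppose that a rental site records three choices of a visitor. Among unfurnished flats, he prefers a central one to a suburban one. Among suburban flats, he prefers a furnished one to an unfurnished one. He also prefers a central unfurnished flat to a suburban furnished one. Two unconditional preferences, for the centre and for furniture, account for the first two choices and leave room for the third. All three therefore belong to one *separable* ranking, in which the preferred value of each attribute does not depend on the other attributes.

Lang and Mengin [2009] call a set of comparisons *strongly separable* when it is contained in such a ranking. Their main result is that this property, like a weaker variant of it, is NP-complete. However, a learner might be content to explain most of the comparisons. If the user's ranking really is separable, can we find a separable ranking that agrees with 80% of them, or even 51%? Does it help if the compared alternatives are similar? Does it help to allow dependencies between attributes in the explanation?

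Agreement on half of the comparisons is trivial: take any separable ranking or its reverse. We show that, for $m$ comparisons each involving at most $d$ differences, one can efficiently exceed one half by $\Omega(1/\sqrt{\min\{d,\log m\}})$. We then show that both terms of this guarantee are optimal up to a constant factor. In particular, it is NP-hard to distinguish strongly separable sets from sets on which every separable ranking has agreement at most $1/2+O(1/\sqrt{\log m})$. To our knowledge, the best hardness threshold previously available for strongly separable sets was $7/8+\varepsilon$, obtained by combining Lang and Mengin's reductions with a theorem of Håstad [2001].

Section 2 defines the problem and Section 3 presents the algorithm (Proposition 2). Section 4 proves the matching hardness result (Proposition 3), and Section 5 proves hardness for all acyclic CP-nets (Proposition 4). We compare these results with earlier work in Section 6 and list some open questions in Section 7.

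## 2 The problem

All attributes are binary, so the *alternatives* are the elements of $D=\{0,1\}^n$. We write $d(x,y)$ for the Hamming distance, and $\log$ for the logarithm to base 2. An *example* is a pair $(x,y)$ of distinct alternatives, recording that $x$ is preferred to $y$. It is a *swap* if $d(x,y)=1$. Throughout, $\mathcal E$ is a set of $m\ge2$ examples, and $D(\mathcal E)$ is the set of alternatives occurring in it. The *width* of $\mathcal E$ is the maximum of $d(x,y)$ over its examples.

A *CP-net* $\mathcal N$ [Boutilier *et al.*, 2004] assigns to each attribute a set of other attributes, its *parents*, and a preferred value for each assignment to these parents. A linear order on $D$ *satisfies* $\mathcal N$ if, of any two alternatives differing in one attribute, it ranks higher the one with the preferred value. The net is *acyclic* if its parent relation is.

A net without parents is a *separable ceteris paribus structure*, or *SCP structure*. We identify it with a vector $s\in\{-1,1\}^n$, where $s_i=1$ means that value 1 is preferred for attribute $i$. Write $x\succ_s y$ if $x\ne y$ and $s_i(x_i-y_i)\ge0$ for all $i$. In that case $\langle s,x-y\rangle=d(x,y)$. A linear order satisfies $s$ exactly when it contains $\succ_s$.

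**Definition 1** *For an acyclic CP-net $\mathcal N$, let $\mathrm{fit}(\mathcal N,\mathcal E)$ be the largest fraction of $\mathcal E$ contained in a single linear order satisfying $\mathcal N$. The set $\mathcal E$ is* strongly compatible *with $\mathcal N$ if $\mathrm{fit}(\mathcal N,\mathcal E)=1$. It is* weakly compatible *with $\mathcal N$ if each example belongs to some linear order satisfying $\mathcal N$. It is* strongly (weakly) separable *if it is strongly (weakly) compatible with some SCP structure.*

**Lemma 1** [Lang and Mengin, 2009, Proposition 3] *$\mathcal E$ is strongly compatible with $s$ exactly when $\succ_s\cup\,\mathcal E$ has no cycle within $D(\mathcal E)$.*

Consequently, a linear order on a subset of $D$ that respects $\succ_s$ on that subset extends to a linear order satisfying $s$. A learner can thus certify its fit by returning $s$ together with a ranking of $D(\mathcal E)$.

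Lang and Mengin's reductions produce sets of width three. This is the smallest width at which the problem is hard.

**Proposition 1** *Strong separability of sets of width at most two can be decided in polynomial time.*

**Proof:** Strong separability implies that $\mathcal E$ is acyclic and weakly separable. Conversely, let $\mathcal E$ be acyclic and weakly compatible with $s$. For an example $(x,y)$, the sum $\langle s,x-y\rangle$ has at most two nonzero terms, one of which is $+1$. So $\langle s,\cdot\rangle$ never increases along an example, while it strictly decreases along $\succ_s$. A cycle of $\succ_s\cup\,\mathcal E$ would then consist of examples only, so Lemma 1 gives strong compatibility. Finally, weak separability at width two is an instance of 2-SAT, as Lang and Mengin observed. ■

## 3 Approximate compatibility

Put $V=D(\mathcal E)$, so $|V|\le2m$. Call $f:V\to\mathbb Q$ a *score for $s$* if $f(x)>f(y)$ for all $x,y\in V$ with $x\succ_s y$. An example $(x,y)$ is *tied* if $f(x)=f(y)$. Ties are useful because we are free to break them as the examples dictate.

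**Lemma 2** *Let $\mathcal E$ be acyclic. Given a score for $s$ that ties a fraction $\tau$ of $\mathcal E$, one can compute in polynomial time a ranking certifying a fit of at least $(1+\tau)/2$ for $s$ or for $-s$.*

**Proof:** Fix a linear order on $V$ containing $\mathcal E$. Rank $V$ once by decreasing score and once by increasing score, using the fixed order to break ties both times. The first ranking respects $\succ_s$ and the second respects $\succ_{-s}$. A tied example belongs to both rankings, and any other example belongs to exactly one. Return the better ranking. ■

When $d(x,y)$ is small, a random additive score ties $(x,y)$ often enough.

**Lemma 3** *Choose $w_1,\dots,w_n$ independently and uniformly from $\{-2,-1,1,2\}$. Then $x\mapsto\langle w,x\rangle$ is a score for the sign vector of $w$. It ties each example with $d(x,y)=k\ge2$ with probability at least $1/(120\sqrt k)$.*

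**Proof:** The first claim is immediate. By symmetry, $\langle w,x-y\rangle$ is distributed as the sum $Z_k$ of $k$ independent copies of $w_1$.

Let $k=2j$. Since $Z_j$ has variance $5k/4$, Chebyshev's inequality gives $|Z_j|\le\sqrt{5k}$ with probability at least $3/4$. This range contains at most $6\sqrt k$ integers. By symmetry and Cauchy–Schwarz,
$$\Pr[Z_k=0]=\sum_z\Pr[Z_j=z]^2\ge\frac{(3/4)^2}{6\sqrt k}=\frac{3}{32\sqrt k}.$$
For odd $k\ge3$, the first three summands cancel with probability $3/32$, and an even number remain. Hence $\Pr[Z_k=0]\ge(3/32)^2/\sqrt k\ge1/(120\sqrt k)$. ■

For distant alternatives, an additive score varies too much. We subtract from it a slowly varying function, chosen so that the remainder typically has size $O(\sqrt{\log m})$. The function is built from the Lipschitz envelope of McShane [1934]. For $s\in\{-1,1\}^n$ and $x\in V$, define the integers
$$g_s(x)=\max_{z\in V}\bigl(3\langle s,z\rangle-d(x,z)\bigr),\qquad h(x)=g_s(x)-g_{-s}(x),\qquad \varphi(x)=6\langle s,x\rangle-h(x).$$
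By the triangle inequality,
$$|h(x)-h(y)|\le2d(x,y).\tag{1}$$

**Lemma 4** *For uniformly random $s$ and every $x\in V$, we have $\mathbb E[\varphi(x)^2]\le36^2(2+\log m)$.*

**Proof:** Let
$$R(s)=g_s(x)-3\langle s,x\rangle=\max_{z\in V}\bigl(3\langle s,z-x\rangle-d(x,z)\bigr).$$
Then $\varphi(x)=R(-s)-R(s)$. These two terms have the same distribution, so $\mathbb E[\varphi(x)^2]\le4\,\mathrm{Var}\,R$.

Choose a maximizer $z_s$ for each $s$, and let $\ell=d(x,z_s)$. Let $s^i$ be $s$ with its $i$-th sign reversed. Evaluating the maximum for $s^i$ at $z_s$ shows that $R(s)-R(s^i)$ is at most 6 if $z_s$ and $x$ differ at $i$, and at most 0 otherwise. The Efron–Stein inequality [Boucheron *et al.*, 2013, Chapter 3] gives
$$\mathrm{Var}\,R\le\frac12\sum_i\mathbb E\bigl[\max\{R(s)-R(s^i),0\}^2\bigr]\le18\,\mathbb E\ell .$$

Taking $z=x$ shows that $R(s)\ge0$, hence $\langle s,z_s-x\rangle\ge\ell/3$. For a fixed $z$ at distance $k$ from $x$, Hoeffding's inequality gives $\Pr[\langle s,z-x\rangle\ge k/3]\le e^{-k/18}$. A union bound over $V$ yields $\Pr[\ell>r]\le\min\{1,2me^{-r/18}\}$ for all $r\ge0$. Integrating, we get $\mathbb E\ell\le18(1+\ln 2m)\le18(2+\log m)$, and the claim follows. ■

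A perturbation of the same size as $\varphi$ now creates ties. Set $A=144\lceil\sqrt{2+\log m}\,\rceil$.

**Lemma 5** *One can sample in polynomial time an SCP structure and a score for it such that each example with $d(x,y)\ge64A^2$ is tied with probability at least $1/(32(2A+1))$.*

**Proof:** Choose, independently and uniformly, $s\in\{-1,1\}^n$, an integer $\lambda\in[-A,A]$, and bits $\beta_j$ for $j\in\mathbb Z$. Let $\psi:\mathbb R\to\mathbb R$ interpolate linearly between the values $\psi(jA)=\lambda\beta_j$, and put
$$f(x)=\varphi(x)+\psi(h(x)).$$
Only $O(m)$ of the bits are needed to evaluate $f$ on $V$. All slopes of $\psi$ lie in $[-1,1]$. If $x\succ_s y$, then (1) gives $f(x)-f(y)\ge(6-2-2)\,d(x,y)>0$. Thus $f$ is a score for $s$.

Fix an example with $k=d(x,y)\ge64A^2$. By Lemma 4, $\mathbb E[(\varphi(x)-\varphi(y))^2]\le A^2/4$, so $\Pr[|\varphi(x)-\varphi(y)|>A]\le1/4$. A sum of $k$ independent uniform signs takes each value with probability at most $1/\sqrt k$, so $\Pr[|\langle s,x-y\rangle|<A]\le2A/\sqrt k\le1/4$. Therefore, with probability at least $1/2$,
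$$|\varphi(x)-\varphi(y)|\le A\quad\text{and}\quad|h(x)-h(y)|\ge5A .$$

Fix such an $s$, and let $j=\lfloor h(x)/A\rfloor$ and $j'=\lfloor h(y)/A\rfloor$. The indices $j,j+1,j',j'+1$ are distinct. With probability $1/(16(2A+1))$ we have
$$\beta_j=\beta_{j+1}=0,\qquad\beta_{j'}=\beta_{j'+1}=1,\qquad\lambda=\varphi(x)-\varphi(y).$$
In that case $f(x)=\varphi(x)=\varphi(y)+\lambda=f(y)$. ■

**Proposition 2** *There are a constant $c>0$ and a randomized algorithm with the following property. Given a strongly separable set $\mathcal E$ of $m$ examples and width $d$, it returns in expected polynomial time an SCP structure $s$ and a ranking certifying that*
$$\mathrm{fit}(s,\mathcal E)\ge\frac12+\frac{c}{\sqrt{\min\{d,\log m\}}}.$$

**Proof:** Strong separability implies that $\mathcal E$ is acyclic and that all swaps on a given attribute favour the same value. If at least $3/4$ of the examples are swaps, choose $s$ to agree with them. This suffices for any $c\le1/4$.

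Otherwise, sample a score from Lemma 3 or from Lemma 5, each with probability $1/2$. Consider an example at distance $k\ge2$. If $k<64A^2$, it is tied with probability at least $1/(240\sqrt{\min\{d,64A^2\}})$. If $k\ge64A^2$, it is tied with probability at least $1/(64(2A+1))$, and in this case $d\ge\log m$.

Since $A=O(\sqrt{\log m})$ and at least a quarter of the examples are not swaps, the fraction $\tau$ of tied examples satisfies
$$\mathbb E\tau\ge\tau_0:=c'/\sqrt{\min\{d,\log m\}}$$
for an absolute constant $c'>0$. As $\tau\le1$, we have $\Pr[\tau\ge\tau_0/2]\ge\tau_0/2$. Resample until this event occurs, and apply Lemma 2. ■

## 4 Hardness for separable structures

We reduce from hypergraph colouring. A *hypergraph* here has a vertex set $U$ and a list of $M$ edges, possibly repeated, each with two to four vertices. It is *2-colourable* if some colouring $U\to\{-1,1\}$ leaves no edge monochromatic. We use the following consequence of Håstad's theorem on splitting sets of size four.

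**Fact 1** [Håstad, 2001] *It is NP-hard to distinguish 2-colourable hypergraphs from those in which every 2-colouring leaves at least $1/9$ of the edges monochromatic.*

Let $\mathcal T$ be a list of $t$-tuples of edges. Its members are distinguished by their positions in the list. We take an attribute $(i,a)$ for each $i\in\{1,\dots,t\}$ and $a\in U$, and call $\{i\}\times U$ the *$i$-th copy* of $U$. We also take a *tag* attribute $P_T$ for each $T\in\mathcal T$.

For $T=(S_1,\dots,S_t)$ and $T'$ in $\mathcal T$, and $u\in\{0,1\}^t$, let $z(T,u,T')$ be the alternative that has value 1 exactly on
$$\{(i,a):u_i=1,\ a\in S_i\}\cup\{P_{T'}\}.$$
Call $u$ *even* or *odd* according to its number of ones, and let $\chi(u)$ be $1$ or $-1$ respectively. The examples are
$$\mathcal E_{\mathcal T}=\bigl\{\bigl(z(T,u,T'),\,z(T',v,T)\bigr):\ T,T'\in\mathcal T,\ u\text{ even},\ v\text{ odd}\bigr\}.$$
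Note that each alternative carries the tag of the *other* tuple. An example determines $T,T'$ through its tags, and $u,v$ through its nonzero copies. Hence $\mathcal E_{\mathcal T}$ has exactly $|\mathcal T|^2\,4^{t-1}$ examples. Its width is at most $8t+2$.

**Example 1** *Take $t=2$ and $T=T'=(S_1,S_2)$. The examples say that switching on both edges, or neither, is better than switching on just one. Suppose $s$ prefers value 1 throughout $\{1\}\times S_1$. Then switching on $S_1$ is always an improvement, and the example with $u=00$, $v=10$ is lost. If $s$ prefers value 0 throughout, the example with $u=11$, $v=01$ is lost.*

When no edge is monochromatic, no conflict arises.

**Lemma 6** *If the hypergraph is 2-colourable, then $\mathcal E_{\mathcal T}$ is strongly separable.*

**Proof:** Let $s$ follow a proper colouring on every copy, and be arbitrary on the tags. Let $x$ be the first alternative of any example, and $y$ the second alternative of any example. Their numbers of nonzero copies have different parities. So on some copy, one of them is zero and the other is the indicator of an edge. This edge has both colours, so $x$ and $y$ are distinct and incomparable under $\succ_s$.

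We may therefore rank all first alternatives above all second alternatives, respecting $\succ_s$ within each group. Lemma 1 concludes the proof. ■

For the other direction, fix any linear order $\succ$ on the alternatives. Choose $T,T'\in\mathcal T$, $u\in\{0,1\}^t$ and an odd $v$, independently and uniformly. Let $F$ be the indicator of the event $z(T,u,T')\succ z(T',v,T)$. Given that $u$ is odd, the two alternatives are exchangeable, so $\mathbb E[F\mid u\text{ odd}]\le1/2$. The fraction of $\mathcal E_{\mathcal T}$ contained in $\succ$ is therefore
$$\mathbb E[F\mid u\text{ even}]=\mathbb E[F\mid u\text{ odd}]+2\,\mathbb E[F\chi(u)]\le\frac12+2\,\mathbb E[F\chi(u)].\tag{2}$$

It is classical that a monotone Boolean function of $K$ bits has total influence $O(\sqrt K)$, and hence correlation $O(1/\sqrt K)$ with parity (see [O'Donnell, 2014, Chapter 2]). We prove an adaptive version of this fact, which will also serve in Section 5.

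**Lemma 7** *Let $Y_1,\dots,Y_K,u_1,\dots,u_K$ be independent random variables with finite ranges, the $u_j$ being uniform bits. Put $\Pi_j=(Y_i,u_i)_{i<j}$. Let $F\in[0,1]$ be a function of all the variables, and let $\Delta_jF=F|_{u_j=1}-F|_{u_j=0}$. Suppose that for each $j$ there is a function $\sigma_j\in\{-1,0,1\}$ of $(\Pi_j,Y_j)$ such that, always,*
$$\sigma_j\,\Delta_jF\ge0\qquad\text{and}\qquad q_j:=\Pr[\sigma_j\ne0\mid\Pi_j]\ge\delta>0 .$$
*Then $|\mathbb E[F\chi(u)]|\le2/\sqrt{\delta K}$.*

**Proof:** Put $a_j=|\sigma_j|/q_j-1$ and $b_j=\sigma_j(2u_j-1)/q_j$. Both are functions of $\Pi_{j+1}$. Given $\Pi_j$, both have mean zero and second moment at most $1/\delta$. The $a_j$ are thus pairwise orthogonal, and so are the $b_j$. It follows that
$$\mathbb E\Bigl|\sum_ja_j\Bigr|\le\sqrt{K/\delta}\qquad\text{and}\qquad\mathbb E\Bigl|\sum_jb_j\Bigr|\le\sqrt{K/\delta}.$$
Neither $\sigma_j$ nor $q_j$ depends on $u_j$. Averaging over $u_j$ first, we obtain
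$$\bigl|\mathbb E[F\chi(u)(1+a_j)]\bigr|\le\mathbb E\frac{|\sigma_j\Delta_jF|}{2q_j}=\mathbb E\frac{\sigma_j\Delta_jF}{2q_j}=\mathbb E[Fb_j].$$
Summing over $j$ gives
$$K\,|\mathbb E[F\chi(u)]|\le\mathbb E\Bigl[F\sum_jb_j\Bigr]+\mathbb E\Bigl|\sum_ja_j\Bigr|\le2\sqrt{K/\delta}.\qquad■$$

**Proposition 3** *There is an absolute constant $C$ such that it is NP-hard to distinguish strongly separable sets $\mathcal E$ from:*

*(a) sets with $\mathrm{fit}(s,\mathcal E)\le\frac12+C/\sqrt d$ for every SCP structure $s$, when the inputs have width at most $d$, for any fixed integer $d>4C^2$;*

*(b) sets with $\mathrm{fit}(s,\mathcal E)\le\frac12+C/\sqrt{\log m}$ for every SCP structure $s$, when the width is unrestricted and $\log m>4C^2$.*

**Proof:** Take a hypergraph from Fact 1. We choose $t$ at the end. By repeating the whole edge list, we may assume that $M$ exceeds $t$ and any given constant. Choose a prime $p$ with $M\le p\le2M$, and form a list $e_0,\dots,e_{p-1}$ using each of the $M$ edges once or twice. Let $\mathcal T$ consist of the $p^2$ tuples
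$$(e_{\alpha+\beta},e_{\alpha+2\beta},\dots,e_{\alpha+t\beta}),\qquad\alpha,\beta\in\mathbb Z_p .$$
The entries of a random tuple are uniform in this list and pairwise independent, as in [Chor and Goldreich, 1989]. If the hypergraph is 2-colourable, then $\mathcal E_{\mathcal T}$ is strongly separable by Lemma 6.

Suppose instead that every colouring leaves at least $1/9$ of the edges monochromatic, hence at least $1/18$ of $e_0,\dots,e_{p-1}$. Fix $s$ and a linear order $\succ$ satisfying it. For a random $T=(S_1,\dots,S_t)$, let $J$ be the set of $i$ such that $s$ is constant on $\{i\}\times S_i$. Then $|J|$ is a sum of pairwise independent indicators, with mean $\mu\ge t/18$ and variance at most $\mu$. Chebyshev's inequality gives
$$\Pr[\,|J|<t/36\,]\le4/\mu\le72/t .$$

Fix $T$ with $|J|\ge t/36$, and fix $T'$, $v$ and the bits $u_i$ with $i\notin J$. For $i\in J$, let $\sigma_i$ be the common value of $s$ on $\{i\}\times S_i$. Changing $u_i$ from 0 to 1 moves $z(T,u,T')$ up in $\succ$ if $\sigma_i=1$, and down if $\sigma_i=-1$. It leaves $z(T',v,T)$ unchanged. Thus $\sigma_i\Delta_iF\ge0$. Lemma 7, with constant $Y_i$ and $\delta=1$, bounds the conditional expectation of $F\chi(u)$ by $12/\sqrt t$ in absolute value. By (2),
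$$\mathrm{fit}(s,\mathcal E_{\mathcal T})\le\frac12+\frac{144}t+\frac{24}{\sqrt t}\le\frac12+\frac{168}{\sqrt t}.$$

Let $C=672$. For (a), take $t=\lfloor(d-2)/8\rfloor\ge d/16$. The width is at most $d$, and $m=O(M^4)$. For (b), take $t=\lceil\log M\rceil$. Then $M^4\le m=p^4\,4^{t-1}\le2^{6t+2}=O(M^6)$, and $\log m\le8t$. In both cases the reduction takes polynomial time and gives the stated bound. ■

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the advantage over $1/2$ in Proposition 2 cannot be improved by more than a constant factor, as a function of either $d$ or $m$.

## 5 Hardness for acyclic CP-nets

We now keep the promise that the examples are strongly separable, but let the learner use dependencies. Some restriction is necessary. Every linear order satisfies a CP-net in which each attribute has all the others as parents, so such nets fit every acyclic set of examples. We require only that the parent relation be acyclic.

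The difficulty is that the net's colouring of one copy may now depend on the edges switched on in other copies. We look for parts of different copies that occur one after another in a topological order of the net. Each part must be far from 2-colourable, which calls for a stronger starting point than Fact 1. For $W\subseteq U$, let $e(W)$ be the fraction of edges contained in $W$.

**Fact 2** [Guruswami and Lee, 2018, Theorem 1.1, for two colours and edges of size four] *There is an integer $\kappa\ge1$ such that the following holds for every fixed $\eta\in(0,1/2]$. Given a hypergraph with a probability measure $\nu$ on its vertices, it is NP-hard to distinguish the case where it is 2-colourable from the case where*
$$e(W)\ge\eta^\kappa\quad\text{for every }W\subseteq U\text{ with }\nu(W)\ge\eta.\tag{3}$$

(Edge weights summing to 1 can be removed by repeating an edge of weight $w$ exactly $\lceil wM\rceil$ times. This loses at most a factor of two in $e(W)$, which is absorbed in $\kappa$.)

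**Lemma 8** *Let $r\ge1$ be an integer, $\eta=4^{-r}$ and $\delta=4^{-\kappa}$, and assume (3). Every $I\subseteq U$ with $\nu(I)\ge2^{-r}$ contains a set $W$ such that $e(W)\ge\eta^\kappa$ and every 2-colouring of $W$ leaves at least a fraction $\delta$ of the edges inside $W$ monochromatic.*

**Proof:** Start with $W=I$. As long as some colouring of $W$ violates the last condition, replace $W$ by the heavier colour class. Each step retains at least half of $\nu(W)$ and multiplies $e(W)$ by less than $\delta$. After $r$ steps we would have $\nu(W)\ge\eta$ and $e(W)<\delta^r=\eta^\kappa$, contradicting (3). So the process stops earlier, at a set with $\nu(W)\ge\eta$, and (3) applies to that set. ■

**Proposition 4** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish strongly separable sets $\mathcal E$ from sets with $\mathrm{fit}(\mathcal N,\mathcal E)\le1/2+\varepsilon$ for every acyclic CP-net $\mathcal N$. This holds even for sets of width $(1/\varepsilon)^{O(1)}$.*

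**Proof:** Let $\delta=4^{-\kappa}$, and let $K=2^{r-1}$ be the least power of two with $K\ge36/(\delta\varepsilon^2)$. Put
$$\eta=4^{-r},\qquad L=K\eta^{-\kappa},\qquad t=KL=(1/\varepsilon)^{O(1)}.$$
Take a hypergraph from Fact 2, and let $\mathcal T$ list all $M^t$ tuples of edges. Then $\mathcal E_{\mathcal T}$ has width at most $8t+2$ and can be built in polynomial time. Lemma 6 handles the 2-colourable case.

Assume (3). Fix an acyclic CP-net $\mathcal N$ and a linear order $\succ$ satisfying it. Arrange the attributes in a sequence in which parents precede their children.

*Ordering parts of the copies.* A single vertex contains no edge, so by (3) it has measure less than $\eta\le1/(2K)$. Scan the $i$-th copy along the sequence, closing an interval each time its measure reaches $1/(2K)$. Each interval has measure less than $1/K$. We thus obtain $K$ successive intervals $I_{i,1},\dots,I_{i,K}\subseteq U$, each of measure at least $1/(2K)=2^{-r}$.

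Divide the copies into $K$ groups by the moving-knife rule of Dubins and Spanier [1961]: for $j=1,\dots,K$, group $j$ consists of the $L$ remaining copies whose $j$-th intervals end earliest in the sequence. Let $i$ be in group $j$ and $i'$ in group $j'>j$. Then $\{i\}\times I_{i,j}$ ends before $\{i'\}\times I_{i',j}$ ends, and so lies entirely before $\{i'\}\times I_{i',j'}$. For each $i$ in group $j$, choose $W_i\subseteq I_{i,j}$ by Lemma 8.

*Selecting one copy per group.* Draw $T=(S_1,\dots,S_t)$, $T'$, $u$ and $v$ as in (2). Let $i_j$ be the least index $i$ in group $j$ with $S_i\subseteq W_i$. The probability that some group has no such index is at most
$$K(1-\eta^\kappa)^L\le Ke^{-K}\le1/K .$$

Suppose that all of $i_1,\dots,i_K$ exist. Condition on these indices, on $T'$ and $v$, and on $(S_i,u_i)$ for every other index $i$. The edges $Y_j=S_{i_j}$ and the bits $u_{i_j}$ remain independent. Each $Y_j$ is uniform among the edges inside $W_{i_j}$, and each bit is uniform. Let $\Pi_j=(Y_k,u_{i_k})_{k<j}$ and $B_j=\{i_j\}\times W_{i_j}$. The blocks $B_1,\dots,B_K$ occur in this order in the sequence. Outside them, the alternative $x=z(T,u,T')$ is now fixed, including its tag.

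*Applying Lemma 7.* Fix $j$, and let $x^0$ and $x^1$ be obtained from $x$ by setting $u_{i_j}$ to 0 and to 1. Colour $a\in W_{i_j}$ with $+1$ if $\mathcal N$ prefers value 1 for $(i_j,a)$ under the parent values in $x^0$, and with $-1$ otherwise. These parents lie outside $B_{j+1},\dots,B_K$, and $x^0$ is zero on $B_j$. So the colouring depends only on $\Pi_j$.

Let $\sigma_j$ be the colour of $Y_j$ if this edge is monochromatic, and 0 otherwise. It is a function of $(\Pi_j,Y_j)$, and Lemma 8 gives $\Pr[\sigma_j\ne0\mid\Pi_j]\ge\delta$.

Pass from $x^0$ to $x^1$ by switching on the attributes of $\{i_j\}\times Y_j$ one at a time, from last to first in the sequence. When an attribute is switched, its parents still have their values from $x^0$. If $\sigma_j=1$, every step is an improvement, so $x^1\succ x^0$. If $\sigma_j=-1$, every step is a worsening, so $x^0\succ x^1$. The other alternative, $z(T',v,T)$, does not depend on $u$. Hence $\sigma_j\Delta_jF\ge0$, where $\Delta_j$ refers to the bit $u_{i_j}$.

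Lemma 7 now bounds the conditional expectation of $F\chi(u)$ by $2/\sqrt{\delta K}$ in absolute value. Removing the conditioning and using (2), we conclude that
$$\mathrm{fit}(\mathcal N,\mathcal E_{\mathcal T})\le\frac12+\frac2K+\frac4{\sqrt{\delta K}}\le\frac12+\frac6{\sqrt{\delta K}}\le\frac12+\varepsilon.\qquad■$$

**Corollary 1** *For every class of acyclic CP-nets that contains the SCP structures, it is NP-hard to decide whether a set of examples is strongly compatible with a member of the class.*

## 6 Related work

The closest work is that of Lang and Mengin [2009], from which we take the model and the idea of tagging examples with extra attributes. Their reductions turn each clause of a 3-CNF formula into an example, in such a way that satisfiable sets of clauses correspond to strongly separable sets of examples. Håstad's theorem on satisfiable 3-CNF formulas [2001] then gives hardness of distinguishing fit 1 from fit $7/8+\varepsilon$. Proposition 3 lowers the second value to $1/2+O(1/\sqrt{\log m})$, and Proposition 2 shows that this is the right order.

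Lang and Mengin also reduce the maximization of weak compatibility to MAXSAT, which has a $3/4$-approximation [Yannakakis, 1994]. So the two notions of compatibility, although both NP-complete to decide, differ in their approximability.

Another bound comes from the maximum acyclic subgraph problem. Encoding the vertices of a digraph as unit vectors gives examples of width two, whose best fit is the largest acyclic fraction of the arcs. Guruswami *et al.* [2011] reduce Unique Games to distinguishing $1-\varepsilon$ from $1/2+\varepsilon$ for this fraction, and a proof of the Unique Games Conjecture has recently been announced [OpenAI, 2026]. That hardness comes from contradictions among the examples themselves. It says nothing about strongly separable inputs, which at width two are easy to recognize by Proposition 1. The sets constructed here are always acyclic, and our proofs do not use Unique Games.

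For nets with dependencies, Dimopoulos *et al.* [2009] prove NP-hardness for acyclic nets of bounded indegree, in a model where examples constrain what the net *implies*. Chevaleyre *et al.* [2010] study both passive and active learning of CP-nets. Alanazi *et al.* [2020] study the VC dimension and query complexity of acyclic nets on swaps. We know of no earlier result like Proposition 4, in which the examples come from a separable ranking and the learner may use any acyclic net.

## 7 Conclusion and further work

We have strengthened the NP-completeness of strong separability to an approximation threshold whose distance from $1/2$ is determined up to a constant factor. Even when a separable ranking explains every comparison, an efficient learner can guarantee an advantage of only order $1/\sqrt d$ at fixed width $d$, and of order $1/\sqrt{\log m}$ in general. Acyclic dependencies do not restore a constant advantage.

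Three questions remain open. Our constants are far apart, so the exact threshold at small widths, starting with three, is unknown. For acyclic nets and fixed width $d$, Propositions 2 and 4 place the best advantage between $\Omega(d^{-1/2})$ and $d^{-\Omega(1)}$, without determining the exponent. Finally, our algorithm is for binary attributes, and we do not know how the threshold depends on the size of larger domains.
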